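\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{res}{Result}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cp}{\stackrel{P}{\longrightarrow}}
\newcommand{\hd}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\begin{center}
\large{Higher Order Accurate Confidence Limits in Heteroscedastic Time Series Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how closely a confidence limit can keep its nominal level in a stable autoregression with heteroscedasticity of unknown form. The errors are martingale differences whose standardized values have bounded conditional moments of order $k>2$. The volatility is bounded below, is mean reverting, and has more than $k$ moments. For any linear combination of the coefficients we construct a nonrandomized, $\sqrt n$-consistent confidence limit whose coverage error is uniformly $O(n^{1-k/2})$. This needs no stationarity, mixing, symmetry or Cram\'er condition. Already in the AR(1) model, no $\sqrt n$-consistent limit has a better uniform rate. If the error is allowed an extra factor that grows arbitrarily slowly, our limit also agrees to first order with the Weighted Bootstrap limit whenever the heteroscedasticity averages out. For $k\ge3$ such a factor is necessary. The construction also applies to the coefficients of stationary ARCH models with positive coefficients, finite variance and $2k$ innovation moments.
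\end{abstract}

\section{Confidence limits in the Heteroscedastic AR model}

Let $\{X_t\}$ satisfy
\begin{equation}\label{ar}
X_t=\beta_0+\beta_1X_{t-1}+\dots+\beta_pX_{t-p}+Z_t,\qquad Z_t=\tau_t\epsilon_t,
\end{equation}
where the scales $\tau_t$ are unknown and may depend on time and on the past. The intercept may be absent. To cover ARCH models as well, we regard (\ref{ar}) as a case of
\begin{equation}\label{reg}
Y_t=\beta'x_t+Z_t,\qquad Z_t=\tau_t\epsilon_t,\qquad t=1,\dots,n .
\end{equation}
Here $\{\A_t\}$ is a filtration, $x_t$ and $\tau_t$ are $\A_{t-1}$-measurable, and $\epsilon_t$ is $\A_t$-measurable. We observe $(Y_t,x_t)$. The parameter of interest is $\theta=\e'\beta$, for a given unit vector $\e$.

Fix $2<k<q$ and $K\ge1$. Let $\mathcal P_n$ be the class of all models (\ref{reg}) with the following properties.
\begin{description}
\item[A1.] $E(\epsilon_t|\A_{t-1})=0$, $E(\epsilon_t^2|\A_{t-1})=1$ and $E(|\epsilon_t|^k|\A_{t-1})\le K$.
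\item[A2.] $\tau_t\ge1/K$, $E\tau_t^q\le K$ and $|\beta|\le K$.
\item[A3.] For $0\le s<s+h\le n$,
\[
P\Big[\lambda_{\min}\Big(\sum_{t=s+1}^{s+h}x_tx_t'\one\{|x_t|\le K\}\Big)<h/K\Big]\le K\exp(-h/K).
\]
\end{description}
Section 1.4 shows that (A3) is automatic in a stable autoregression whose volatility is bounded or, more generally, mean reverting.

Let $\hat\theta_n$ be the Least Squares estimator. The Weighted Bootstrap estimator is
\[
\hat\theta_n^*=\e'\Big(\sum w_tx_tx_t'\Big)^{-1}\sum w_tx_tY_t ,
\]
where the $w_t$ are iid with mean and variance 1, independent of the data. Its conditional $\alpha$-quantile $\theta^*[\alpha]$ serves as an upper confidence limit of level $\alpha\in(0,1)$. The \textbf{coverage error} of a limit $\tilde\theta$ of level $\alpha$ is $|P(\theta\le\tilde\theta)-\alpha|$.

Bhattacharya (2012) proves consistency of the Weighted Bootstrap in an AR(1) model with alternating variances, where his simulations show the Residual Bootstrap breaking down. More general first order results are in Gon\c calves and Kilian (2004), Chatterjee and Bose (2005) and Zhu (2019). But the main attraction of the Residual Bootstrap is that, for iid errors with a Cram\'er condition, it is more accurate than the normal approximation (Bose 1988). One would like to have this accuracy together with robustness to heteroscedasticity.

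The refinements known to us do not reach a class like $\mathcal P_n$. Those for the block bootstrap assume stationarity, mixing and a conditional Cram\'er condition (G\"otze and K\"unsch 1996). The martingale expansions of Mykland (1992) hold against smooth test functions. The higher order intervals of Kuchibhotla, Balakrishnan and Wasserman (2024) use independent batches and are longer than the normal interval. Uniform coverage bounds for the mean of iid data were studied by Hall and Jing (1995), whose higher order procedures need smooth distributions.

Throughout we write
\[
r_n=n^{1-k/2}.
\]
Theorem 1 gives a limit with coverage error $O(r_n)$ over $\mathcal P_n$. Thus $k=4$ gives $n^{-1}$, and $k=6$ gives $n^{-2}$. Theorem 2 compares the limit with $\theta^*[\alpha]$. Section 2 proves matching lower bounds in the AR(1) model, and Section 3 treats ARCH models.

\subsection{Construction of the limit}

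Let $z_\alpha=\Phi^{-1}(\alpha)$ and $I(u)=\phi(\Phi^{-1}(u))$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. To see the idea, suppose that the standardized estimation error were the endpoint $W(1)$ of a Brownian motion. The bootstrap limit would cover $\theta$ when $z_\alpha+W(1)\ge0$. The conditional probability of this event at time $s$ satisfies
\begin{equation}\label{sde}
U(0)=\alpha,\qquad dU(s)=I(U(s))(1-s)^{-1/2}\,dW(s).
\end{equation}
We run a version of (\ref{sde}) on the data. A bounded martingale that starts at $\alpha$ and ends in $\{0,1\}$ ends at 1 with probability $\alpha$, whatever the law of its increments. So no Edgeworth expansion is needed. We do have to remove the nuisance coefficients almost exactly, to force the recursion to 0 or 1, and to keep it monotone in the parameter.

Several ingredients are borrowed. Hedging a Gaussian probability underlies the game-theoretic central limit theorem of Shafer and Vovk (2001). Betting martingales give conservative intervals for bounded means in Waudby-Smith and Ramdas (2024), and Vor\'a\v cek and Orabona (2025) aim the bets at a fixed target. Predictable weights that remove bias appear in Deshpande, Mackey, Syrgkanis and Taddy (2018); see also Ying, Khamaru and Zhang (2023). The potential $\sqrt{u(1-u)}$ used below is familiar from the analysis of polar codes.

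Choose integers $L=L_n\ge2$ and $m=m_n$ with
\begin{equation}\label{tune}
L^6\log^4n=o(m),\qquad \log m=o(\log n).
\end{equation}
We take $n$ to be large. Put $M=L^4m$, $T_0=\lfloor\sqrt n\rfloor$ and $\bar x_t=x_t\one\{|x_t|\le L\}$. From the first $T_0$ observations and their Least Squares residuals $\hat Z_t$, compute
\[
\hat b=\Big(T_0^{-1}\sum_{t\le T_0}x_tx_t'\Big)^{-1}\e,\qquad
\hat\omega^2=T_0^{-1}\sum_{t\le T_0}(\hat b'x_t)^2\hat Z_t^2 .
\]
If these are undefined, or $|\hat b|>L$, or $\hat\omega\notin[1/L,L]$, set $\hat b=\e$ and $\hat\omega=1$.

\hd{(a) Balanced blocks.} The later observations are cut into blocks $B_j=(T_{j-1},T_j]$. Each block starts with the vector $R=\e$. At time $t$ we use the weight
\[
a_t=\begin{cases}\hat b'\bar x_t&\text{for the first $m$ terms of the block (first stage)},\\[2pt]
R'\bar x_t/\max(|R|,m^{-1/2})&\text{afterwards (second stage)},\end{cases}
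\]
and then replace $R$ by $R-a_tx_t/m$. The block ends as soon as it has at least $m$ terms and $|R|\le n^{-\log n}$, or when it has $M$ terms. Let $R_j$ be the last value of $R$, and put
\[
y_j=m^{-1}\sum_{t\in B_j}a_tY_t,\qquad S_j=\sum_{t\in B_j}a_tZ_t .
\]
The weights are predictable, $|a_t|\le L^2$, and
\begin{equation}\label{yj}
m(y_j-\theta)=S_j-mR_j'\beta .
\end{equation}

\hd{(b) The recursion.} Let $J$ be the first $j$ with $T_j>(1-1/L)n$. Call the blocks $1,\dots,J$ \emph{early}, and the next $N=\lfloor n/(2LM)\rfloor$ blocks \emph{closing}. All of them end by time $n$, and no other blocks are used. Define
\begin{align*}
\ell_j&=L(1-T_{j-1}/n)^{-1/2},& g_j(u)&=\min\{u(1-u),I(u)/L\}&&(j\le J),\\
\ell_{J+i}&=\min\Big\{\Big(\frac N{N-i+1}\Big)^{2/3},m^5\Big\},& g_{J+i}(u)&=u(1-u)&&(1\le i\le N).
\end{align*}
Let $\psi(x)$ be the point of $[-\frac12,\frac12]$ nearest to $x$. For a trial value $\vartheta$, put $U_0=\alpha$ and
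\begin{equation}\label{rec}
U_j=U_{j-1}+g_j(U_{j-1})\,\psi\big(\ell_j\zeta_j(\vartheta)\big),\qquad
\zeta_j(\vartheta)=\frac{m(y_j-\vartheta)}{\hat\omega\sqrt n}.
\end{equation}
The \textbf{corrected limit} is
\[
\hat\theta[\alpha]=\sup\{\vartheta:\;U_{J+N}(\vartheta)\ge\tfrac12\}\in[-\infty,\infty].
\]
It is a function of the data alone, and involves no resampling.

Each $g_j$ is concave and $0\le g_j(u)\le\min(u,1-u)$, so $g_j$ is 1-Lipschitz. Hence $u+g_j(u)\psi(x)$ is nondecreasing in both arguments and lies in $(0,1)$ when $u$ does. It follows that $U_j(\vartheta)$ is continuous and nonincreasing in $\vartheta$, and nondecreasing in $\alpha$. So the limits for different levels are ordered, and
\begin{equation}\label{dual}
\vartheta\le\hat\theta[\alpha]\iff U_{J+N}(\vartheta)\ge\tfrac12 .
\end{equation}

\subsection{Coverage accuracy of the corrected limit}

We use the following inequalities.

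\begin{res}[Burkholder and Rosenthal; see Hall and Heyde 1980, Ch.~2]\label{bu}
Let $\{d_t\}$ be martingale differences. For $q\ge2$,
\[
E\Big|\sum d_t\Big|^q\le C_q\Big\{E\Big(\sum E(d_t^2|\A_{t-1})\Big)^{q/2}+\sum E|d_t|^q\Big\}.
\]
For $1<s\le2$, $E\max_j|\sum_{t\le j}d_t|^s\le C_s\sum E|d_t|^s$.
\end{res}

\begin{thm}\label{t1}
Assume (\ref{tune}), and that $L\ge20K$ for large $n$. There is a constant $C=C(k,q,K)$ with the following properties.

(a) For all large $n$,
\[
\sup_{P\in\mathcal P_n}\;\sup_{0<\alpha<1}\big|P(\theta\le\hat\theta[\alpha])-\alpha\big|\le CL^C\,n^{1-k/2}.
\]

(b) For each $\alpha$, $\sqrt n(\hat\theta[\alpha]-\theta)=O_P(L^C)$ uniformly over $\mathcal P_n$.
\end{thm}

A constant $L\ge 20K$ gives the rate $r_n$ exactly. If $L\to\infty$, one procedure serves for every $k,q,K$. Its error is then smaller than every power of $n$ in any model that satisfies (A1)--(A3) for all $k$, with $q$ and $K$ depending on $k$. By subtraction, (a) also bounds the coverage error of the interval $(\hat\theta[\alpha],\hat\theta[1-\alpha]]$, $\alpha<\frac12$.

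\hd{Proof} Constants $C$ depend only on $k,q,K$, and $a\lesssim b$ means $a\le CL^Cb$. All bounds are uniform in $P$, and in Steps 1--4 also in $\alpha$. Note that $L$, $m$, $M$ and $\max\ell_j$ are $n^{o(1)}$. Call a quantity \emph{negligible} if it is $O(r_nn^{-c})$ for some $c=c(k,q)>0$.

Let $\G_j=\A_{T_j}$ and $E_j=E(\cdot|\G_{j-1})$. The type of block $j$, and hence $\ell_j$ and $g_j$, is $\G_{j-1}$-measurable. Until Step 5 we take $\vartheta=\theta$.

\hd{Step 1. The blocks are balanced.} Let $h=\lceil\log^2n\rceil$. Let $\mathcal E$ be the event that the eigenvalue in (A3) is at least $h/K$ for every window of length $h$. Then $P(\mathcal E^c)\le nK\exp(-h/K)$, which is smaller than any power of $n$.

In a second stage, $R$ is replaced by $R-\kappa\bar x_t\bar x_t'R$, where
\[
\kappa=\{m\max(|R|,m^{-1/2})\}^{-1}\le m^{-1/2}.
\]
Since $\kappa|\bar x_t|^2\le1$, this lowers $|R|^2$ by at least $\kappa(\bar x_t'R)^2$. Consider $h$ such steps, starting from $R^{(0)}$ and $\kappa^{(0)}$. During them $\kappa\ge\kappa^{(0)}$ and $|R-R^{(0)}|\le hL^2m^{-1/2}|R^{(0)}|$. On $\mathcal E$, by (\ref{tune}) and $L\ge K$,
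\[
\sum(\bar x_t'R)^2\ge\Big(\frac h{2K}-\frac{h^3L^6}m\Big)|R^{(0)}|^2\ge\frac h{4K}|R^{(0)}|^2 .
\]
So these steps lower $|R|$ by at least $\frac h{8K}\min(m^{-1},m^{-1/2}|R^{(0)}|)$. The decrease is linear until $|R|\le m^{-1/2}$, and geometric afterwards. Let $R_j^\circ$ be the value of $R$ after the first stage. Then on $\mathcal E$,
\begin{equation}\label{len}
T_j-T_{j-1}-m\le8Km|R_j^\circ|+Ch\sqrt m .
\end{equation}

We always have $|R_j|\le|R_j^\circ|\le2L^3$. As $L\ge20K$, (\ref{len}) shows that no block reaches length $M$ on $\mathcal E$. Hence on $\mathcal E$,
\begin{equation}\label{bal}
|R_j|\le n^{-\log n},\qquad \sum_{t\in B_j}a_t^2\ge\frac m{4L^6}.
\end{equation}
The second bound follows by Cauchy--Schwarz from $\frac12\le|\e-R_j|\le(L/m)\sum_{B_j}|a_t|$.

\hd{Step 2. Mean and variance of one increment.} Let $\xi_j=\psi(\ell_j\zeta_j(\theta))$ and $c_L=(4K^2L^8)^{-1}$. We show that
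\begin{equation}\label{mv}
|E_j\xi_j|\le E_j\Delta_j,\qquad E_j\xi_j^2\ge c_L\ell_j^2\frac mn-E_j\Delta_j,
\end{equation}
where
\begin{align*}
\Delta_j&=CL^C\Big\{n^{-k/2}\ell_j^k\sum_{t\in B_j}\tau_t^k+\Delta_j'\Big\},\\
\Delta_j'&=(m/n)^{q/2}\ell_j^q\sum_{t\in B_j}\tau_t^q+n^{-\log n}+\one_{\mathcal E^c}.
\end{align*}
The blocks are disjoint, so $E\sum_j\Delta_j'\le n^{1-q/2+o(1)}$, which is negligible.

Put $\lambda_j=\ell_j/(\hat\omega\sqrt n)$. For $t\in B_j$ let $d_t=\lambda_ja_tZ_t$ and
\[
p_t=E(|d_t|^k|\A_{t-1})\le K(L^2\lambda_j\tau_t)^k .
\]
Let $d_t'$ be $d_t\one\{|d_t|\le1\}$ minus its conditional mean. Conditionally on $\A_{t-1}$,
\[
E|d_t-d_t'|\le2p_t,\qquad E|d_t'|^q\le2^qp_t,\qquad 0\le Ed_t^2-E(d_t')^2\le2p_t .
\]
Write $\ell_j\zeta_j(\theta)=F_1+F_2$ with $F_1=\sum_{B_j}d_t'$. Then $E_jF_1=0$. By (\ref{yj}), (\ref{bal}) and $\lambda_jm\le1$,
\[
E_j|F_2|\lesssim E_j\Big(\sum p_t+n^{-\log n}+\one_{\mathcal E^c}\Big).
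\]
By Result \ref{bu} and H\"older's inequality,
\[
E_j|F_1|^q\lesssim E_j\Big(M^{q/2}\lambda_j^q\sum\tau_t^q+\sum p_t\Big).
\]
By (\ref{bal}) and $\tau_t\ge1/K$,
\[
E_jF_1^2\ge c_L\ell_j^2\frac mn\,(1-E_j\one_{\mathcal E^c})-2E_j\sum p_t .
\]
Now (\ref{mv}) follows, since both $|\psi(x+y)-x|$ and $x^2-\psi(x+y)^2$ are at most $|y|+2^q|x|^q$.

\hd{Step 3. The closing blocks drive $U$ to 0 or 1.} Let $G(u)=\sqrt{u(1-u)}$. For $|x|\le\frac12$,
\begin{align*}
G(u+u(1-u)x)&=G(u)\sqrt{\{1+(\tfrac12-u)x\}^2-x^2/4}\\
&\le G(u)\{1+(\tfrac12-u)x-x^2/12\}.
\end{align*}
Let $D_i=EG(U_{J+i})$. Since $J$ is a stopping time and $\ell_{J+i}$ is not random, (\ref{mv}) gives
\[
D_i\le\Big(1-\frac{c_Lm}{12n}\ell_{J+i}^2\Big)D_{i-1}+E[G(U_{J+i-1})\Delta_{J+i}].
\]
In the last term use $\tau_t^k\le A^k+A^{k-q}\tau_t^q$, with $A^k=n^{(k-2)/4}$. The part with $A^k$ is at most
\[
n^{-(k-2)/4+o(1)}\,\frac mn\,\ell_{J+i}^2D_{i-1},
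\]
so it absorbs less than half of the contraction. The other parts, summed over $i$, are at most $r_nn^{o(1)}A^{k-q}+n^{1-q/2+o(1)}$, which is negligible. Therefore
\begin{equation}\label{Di}
D_i\le\exp\Big(-\frac{c_Lm}{24n}\sum_{l\le i}\ell_{J+l}^2\Big)+\text{negligible}.
\end{equation}

Next we check that
\[
N^{-1}\sum_{l<i}\ell_{J+l}^2\ge\tfrac16\ell_{J+i}^{1/2}-1 .
\]
This is trivial if $\ell_{J+i}\le36$. Otherwise let $r=N\ell_{J+i}^{-3/2}$, so that $\max(2,N-i+1)\le r\le N/2$. At least $r/2$ indices $l<i$ have $N-l+1\in(r,2r]$. Each of them has $\ell_{J+l}^2\ge\ell_{J+i}^2/3$, which proves the inequality.

Since $Nm/n\ge1/(4L^5)$, (\ref{Di}) now gives
\begin{equation}\label{pol}
\max(D_{i-1},D_i)\le C\exp\{-\ell_{J+i}^{1/2}/(CL^{13})\}+\text{negligible}.
\end{equation}
As $\ell_{J+N}=m^5$, (\ref{tune}) shows that $D_N$ is negligible.

\hd{Step 4. The mean of $U$ stays near $\alpha$.} By (\ref{rec}) and (\ref{mv}),
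\[
|EU_{J+N}-\alpha|\le E\sum_jg_j(U_{j-1})\Delta_j .
\]
In early blocks $\ell_j\le L^2$, and $\sum_tE\tau_t^k\le Kn$. So these blocks contribute $\lesssim r_n$.

For the closing blocks let $s=kq/(q-k)$. We have $g_j\le G\le1$. By considering whether or not $\tau^{q-k}\ge\ell^k$, we get $G\ell^k\tau^k\le\tau^q+G\ell^s$. So these blocks contribute
\[
\lesssim r_n+n^{-k/2}M\sum_{i=1}^ND_{i-1}\ell_{J+i}^s\lesssim r_n,
\]
because $D_{i-1}\ell_{J+i}^s\lesssim1$ by (\ref{pol}), and $MN\le n$.

Finally $|\one\{u\ge\frac12\}-u|\le G(u)$. Hence by (\ref{dual}),
\[
|P(\theta\le\hat\theta[\alpha])-\alpha|\le D_N+|EU_{J+N}-\alpha|\lesssim r_n .
\]
This proves (a).

\hd{Step 5. Proof of (b).} Let $\vartheta=\theta-v/\sqrt n$, where $v>0$ is a fixed multiple of a fixed power of $L$. Since $E|Z_t|^k\le K^2$ and $k>2$,
\begin{equation}\label{noclip}
\max_j|\lambda_jS_j|\le n^{-1/2+o(1)}\max_t|Z_t|\cp0 .
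\end{equation}
So, with probability tending to 1, $\psi$ truncates nothing in (\ref{rec}).

In an early block let $\gamma_j=g_j(U_{j-1})/\{U_{j-1}(1-U_{j-1})\}$. Concavity of $I$ gives $I(u)\ge u(1-u)/2$, so $1/(2L)\le\gamma_j\le1$. When $\psi$ takes the value $x$, the log odds $\log\{U/(1-U)\}$ change by $\gamma_jx$, with an error of at most $x^2$. On $\mathcal E$,
\[
\ell_j\zeta_j(\vartheta)=\lambda_jS_j+\frac{\ell_jvm}{\hat\omega n}+O(n^{-\log n}).
\]
Both $E(\sum_{j\le J}\gamma_j\lambda_jS_j)^2$ and $E\sum_{j\le J}(\lambda_jS_j)^2$ are $\lesssim1$. The squares of the other terms add up to $o(1)$. Also $\gamma_j\ell_j\ge\frac12$ and $J\ge n/(3M)$. Therefore
\[
\log\frac{U_J(\vartheta)}{1-U_J(\vartheta)}\ge\log\frac\alpha{1-\alpha}+\frac v{6L^5}-O_P(L^C).
\]
Thus $EU_J(\vartheta)$ is as near to 1 as we wish when $v$ is a large multiple of $L^{C+5}$.

By monotonicity, $U_{J+N}(\vartheta)$ is at least the value obtained by starting from $U_J(\vartheta)$ and using $\zeta_j(\theta)$ in the closing blocks. Steps 3 and 4 apply to any $\G_J$-measurable starting value. Hence
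\[
P(\vartheta\le\hat\theta[\alpha])\ge EU_J(\vartheta)-o(1).
\]
The case $\vartheta=\theta+v/\sqrt n$ is symmetric. This completes the proof.

\subsection{Agreement with the Weighted Bootstrap}

We now show that the accuracy costs nothing in first order length when the heteroscedasticity averages out in the following sense.
\begin{description}
\item[B.] The sequence $|x_t|^2\tau_t^2$, $t\ge1$, is uniformly integrable. There are positive definite matrices $\Gamma$ and $\Omega$ such that, for both $\Xi_t=x_tx_t'-\Gamma$ and $\Xi_t=\tau_t^2x_tx_t'-\Omega$,
\[
\lim_{h\to\infty}\sup_sE\Big|h^{-1}\sum_{t=s+1}^{s+h}\Xi_t\Big|=0 .
\]
\end{description}
Write $b=\Gamma^{-1}\e$ and $\omega^2=b'\Omega b$.

\begin{res}[Martingale invariance principle; see Hall and Heyde 1980, Ch.~4]\label{fclt}
Let $\{d_{nt}\}$ be a martingale difference array satisfying the Lindeberg condition. Suppose $\sum_{t\le ns}E(d_{nt}^2|\A_{t-1})\cp s$ for $0\le s\le1$. Then $s\mapsto\sum_{t\le ns}d_{nt}$ converges weakly to a standard Brownian motion.
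\end{res}

\begin{thm}\label{t2}
Let one infinite sequence (\ref{reg}) satisfy (A1)--(A3) and (B). Assume (\ref{tune}) and $L\to\infty$. Then for each $\alpha$,
\[
\hat\theta[\alpha]=\hat\theta_n+\frac{z_\alpha\omega}{\sqrt n}+o_P(n^{-1/2})=\theta^*[\alpha]+o_P(n^{-1/2}).
\]
\end{thm}

\noindent\textbf{Proof}

\hd{Step 1. First order facts.} By (A1), (A2) and (B), the sequences $|x_t|^2$ and $|x_t|^2Z_t^2$ are uniformly integrable. By Result \ref{fclt},
\[
W_n(s)=\frac1{\omega\sqrt n}\sum_{t\le ns}b'x_tZ_t
\]
converges to a Brownian motion, and $\sqrt n(\hat\theta_n-\theta)/\omega=W_n(1)+o_P(1)$.

The martingale weak law gives $n^{-1}\sum x_tx_t'Z_t^2\cp\Omega$. The Least Squares estimator of $\beta$ is $\sqrt n$-consistent and $\sum|x_t|^4=o_P(n^2)$. So the same limit holds with residuals $\hat Z_t$ in place of $Z_t$, and $\max|x_t\hat Z_t|=o_P(\sqrt n)$.

Given the data, Lindeberg's theorem applies to $n^{-1/2}\sum(w_t-1)x_t\hat Z_t$, and $n^{-1}\sum(w_t-1)x_tx_t'$ has variance $o_P(1)$. This gives the second equality of the theorem. The same facts, for sample size $T_0$, give $\hat b\cp b$ and $\hat\omega\cp\omega$. From now on all expectations are restricted to the $\G_0$-event $\{|\hat b-b|\le1,\ \hat\omega\ge\omega/2\}$.

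\hd{Step 2. The early blocks follow $W_n$.} Let $B_j^\circ$ be the first stage of block $j$. For both sequences in (B),
\begin{equation}\label{loc}
n^{-1}E\sum_j\Big|\sum_{t\in B_j^\circ}\Xi_t\Big|\to0 .
\end{equation}
To see this, cut time into cells of a fixed large length $h'$. The cells contained in some $B_j^\circ$ contribute little, by (B). At most $2h'n/m=o(n)$ terms remain, and uniform integrability takes care of them. It also lets us replace $x_t$ by $\bar x_t$ in (\ref{loc}).

Since $R_j^\circ=\e-m^{-1}\sum_{B_j^\circ}\bar x_t\bar x_t'\hat b$, it follows that $(m/n)\sum_j|R_j^\circ|\cp0$. By (\ref{len}), the second stages have total length $o_P(n)$. In these stages $|a_t|\le|x_t|$. Uniform integrability therefore gives
\begin{equation}\label{wts}
n^{-1}E\sum_{T_0<t\le T_J}(a_t/\hat\omega-b'x_t/\omega)^2\tau_t^2\to0 .
\end{equation}

Fix $v\in\mathbb R$. Let $\vartheta=\theta+v\omega/\sqrt n$, $\zeta_j=\zeta_j(\vartheta)$, $s_j=T_j/n$ and $\pi_j=s_j-s_{j-1}$. Then $\sum|\pi_j-m/n|\cp0$. By (\ref{yj}), (\ref{bal}), (\ref{wts}) and Doob's inequality,
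\begin{equation}\label{lin}
\max_{j\le J}\Big|\sum_{i\le j}\zeta_i-W_n(s_j)+vs_j\Big|\cp0 .
\end{equation}
Moreover, for uniformly bounded $\G_{j-1}$-measurable $c_j$,
\begin{equation}\label{qv}
\max_{j\le J}\Big|\sum_{i\le j}c_i(\zeta_i^2-\pi_i)\Big|\cp0 .
\end{equation}
To prove (\ref{qv}), let $\sigma_j=S_j/(\hat\omega\sqrt n)$. By (\ref{noclip}), $\sum|\zeta_j^2-\sigma_j^2|\cp0$. With $k'=\min(k,4)$ we have $E\sum|\sigma_j|^{k'}\le n^{1-k'/2+o(1)}\to0$. So Result \ref{bu}, with $s=k'/2$, lets us replace $\sigma_j^2$ by
\[
E_j\sigma_j^2=E_j\sum_{t\in B_j}a_t^2\tau_t^2/(\hat\omega^2n).
\]
Finally $E\sum_{j\le J}|E_j\sigma_j^2-m/n|\to0$, by (\ref{loc}), (\ref{wts}) and the shortness of the second stages.

\hd{Step 3. The recursion follows (\ref{sde}).} Fix $\delta\in(0,1)$ and a large $A$. Let $\nu$ be the first $j$ with $s_j>1-\delta$; for large $n$, $\nu\le J$. Put $Q_j=\sqrt{1-s_j}\,\Phi^{-1}(U_j(\vartheta))$.

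By (\ref{noclip}) we may suppose that $\psi$ truncates nothing. If $j\le\nu$ and $|Q_{j-1}|\le A$, then $U_{j-1}$ lies in a fixed compact subset of $(0,1)$. There $g_j=I/L$ for large $L$, and so
\[
U_j=U_{j-1}+I(U_{j-1})(1-s_{j-1})^{-1/2}\zeta_j .
\]
Since $(\Phi^{-1})'=1/I$ and $(\Phi^{-1})''=\Phi^{-1}/I^2$, Taylor's formula gives
\[
Q_j-Q_{j-1}=\zeta_j+\frac{Q_{j-1}}{2(1-s_{j-1})}(\zeta_j^2-\pi_j)+O(|\zeta_j|^3+|\zeta_j|\pi_j+\pi_j^2).
\]
The remainders add up to $o_P(1)$. By (\ref{lin}) and (\ref{qv}), $Q_j=z_\alpha+W_n(s_j)-vs_j+o_P(1)$, uniformly in $j\le\nu$ up to and including the first $j$ with $|Q_j|>A$. As $W_n$ is tight, such an exit has small probability when $A$ is large. Hence
\begin{equation}\label{Unu}
U_\nu=\Phi\Big(\frac{z_\alpha+W_n(1-\delta)-v(1-\delta)}{\sqrt\delta}\Big)+o_P(1).
\end{equation}

\hd{Step 4. The later blocks rarely change the decision.} By (\ref{mv}), and since $\psi$ is 1-Lipschitz,
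\[
|E_j\psi(\ell_j\zeta_j)|\le E_j\Delta_j+2|v|\ell_jm/n .
\]
Here $E\sum\Delta_j\le r_nn^{o(1)}\to0$. In early blocks $g_j\ell_j\le(1-s_{j-1})^{-1/2}$, so $\sum_{\nu<j\le J}g_j\ell_jm/n\le2\sqrt\delta$. In closing blocks $\sum\ell_jm/n\le3Nm/n\to0$. Thus
\[
E\big|E(U_{J+N}|\G_\nu)-U_\nu\big|\le4|v|\sqrt\delta+o(1).
\]
By Markov's inequality, the events $\{U_{J+N}\ge\frac12\}$ and $\{U_\nu\ge\frac12\}$ differ with probability at most
\[
2E\min(U_\nu,1-U_\nu)+8|v|\sqrt\delta+o(1).
\]
Let $n\to\infty$ and then $\delta\to0$, and use (\ref{dual}) and (\ref{Unu}). For every $v$, the events
\[
\{v\le\sqrt n(\hat\theta[\alpha]-\theta)/\omega\}\quad\text{and}\quad\{v\le z_\alpha+W_n(1)\}
\]
differ with probability tending to 0. Since $W_n(1)$ is tight, applying this on a fine finite grid of values $v$ completes the proof.

\subsection{Special choices for $\tau$}

We return to (\ref{ar}), with $x_t=(1,X_{t-1},\dots,X_{t-p})'$. Let $\beta$ range over a compact set $\Theta$ on which $1-\sum_{i\ge1}\beta_iz^i$ has no zero in $|z|\le1$. We call the volatility \emph{mean reverting} if the following holds.
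\begin{description}
\item[A4.] $E|x_1|\le K$, and $\tau_t\le V_t$ for some $\A_{t-1}$-measurable $V_t$ with $EV_1\le K$ and $E(V_{t+1}|\A_{t-1})\le(1-1/K)V_t+K$.
\end{description}

\begin{thm}\label{t3}
In model (\ref{ar}) with $\beta\in\Theta$, suppose that (A1) and (A4) hold and $\tau_t\ge1/K$. Then (A3) holds with a constant $K'=K'(k,K,\Theta)\ge K$. Consequently, if $L\ge20K'$, Theorem \ref{t1} holds uniformly over all such autoregressions that satisfy (A1), (A2) and (A4).
\end{thm}

\noindent\textbf{Proof} All constants depend only on $k,K,\Theta$. The companion matrix is a strict contraction in some norm $\|\cdot\|$. By compactness, the contraction factor and the equivalence with the Euclidean norm can be taken uniform over $\Theta$. For large $C_1$, the process $\mathcal V_t=1+\|(X_{t-1},\dots,X_{t-p})\|+C_1V_t$ therefore satisfies
\[
\sup_tE\mathcal V_t\le C_2,\qquad E(\mathcal V_{t+p}|\A_{t-1})\le\rho\mathcal V_t+C_2,
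\]
with $\rho<1$. Let $D=2C_2/(1-\rho)$, and fix a unit vector $u=(u_0,\tilde u')'$.

\hd{Claim.} There are $c>0$ and $C_3$ such that $\chi_t=\one\{|u'x_{t+p}|\ge c,\ |x_{t+p}|\le C_3\}$ satisfies $E(\chi_t|\A_{t-1})\ge c$ on $\{\mathcal V_t\le D\}$.

\smallskip
Write $u'x_{t+p}=\gamma+\sum_{i=0}^{p-1}\gamma_iZ_{t+i}$, where $\gamma$ is $\A_{t-1}$-measurable. The vector $(\gamma_i)$ arises from $\tilde u$ by a bounded triangular map with unit diagonal. Also $|\gamma-u_0|\le C|\tilde u|$ on $\{\mathcal V_t\le D\}$. So $|\gamma|+\sum|\gamma_i|$ is bounded below there.

By (A1) and H\"older's inequality, $E(|\epsilon_s|\,|\A_{s-1})$ is bounded below, and the positive and negative parts contribute equally. By the Paley--Zygmund inequality, $P(\pm\epsilon_s\ge c_1|\A_{s-1})\ge c_1$ for some $c_1>0$. With conditional probability at least $c_1^p$, then, all the terms of $u'x_{t+p}$ have one sign and all $|Z_{t+i}|\ge c_1/K$. By Markov's inequality, $|x_{t+p}|>C_3$ has conditional probability at most $c_1^p/2$ for large $C_3$. This proves the Claim.

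\smallskip
Let $A=4C_2/c$. The conditional mean of $(\mathcal V_{t+p}+A)\exp(-\chi_t)$ given $\A_{t-1}$ is at most
\[
\rho\mathcal V_t+(1-c/4)A\quad\text{if }\mathcal V_t\le D,\qquad
\tfrac12(1+\rho)\mathcal V_t+A\quad\text{if }\mathcal V_t>D .
\]
Both are at most $\rho'(\mathcal V_t+A)$ for some $\rho'<1$. Iterating, we get $E\exp(-\sum_{l<r}\chi_{t+lp})\le C(\rho')^r$. So, for some $c_2>0$, any given window of length $h$ satisfies
\[
\sum(u'x_t)^2\one\{|x_t|\le C_3\}\ge c_2h
\]
with probability at least $1-C\exp(-c_2h)$. On the unit sphere the left side is $2C_3^2h$-Lipschitz in $u$, so a finite net gives (A3). If there is no intercept, take $u_0=0$. This completes the proof.

\hd{Case 1. Bounded scales.} Suppose $1/K\le\tau_t\le K$. Then (A2) and (A4) hold, with a larger $K$, however $\tau_t$ depends on $t$ and on the past. Suppose further that $\tau_t$ is a periodic sequence of constants, the $\epsilon_t$ are iid and $E|x_1|^2<\infty$. Then (B) holds, by the ergodic theorem applied to whole periods; the effect of $x_1$ dies out geometrically. This includes the alternating variances of Bhattacharya (2012).

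\hd{Case 2. GARCH errors.} Let $Z_t$ be a stationary GARCH process with positive intercept and $E|Z_t|^q<\infty$. Then (A1) and (A2) hold for some $K$. The state $\mathbf s_t$, consisting of $\tau_t^2$ and the required lags of $\tau_t^2$ and $Z_t^2$, satisfies $E(\mathbf s_{t+1}|\A_{t-1})=\mathbf A\mathbf s_t+\text{const}$. The matrix $\mathbf A$ is nonnegative, with spectral radius below some $\rho<1$. So (A4) holds with $V_t=1+\sum_{j\ge0}\rho^{-j}\one'\mathbf A^j\mathbf s_t$. If $q\ge4$, the stationary solution of (\ref{ar}) satisfies (B). The corrected limit makes no use of the GARCH form.

\hd{Remark 1.} Over all of Case 1, the Weighted Bootstrap is not even first order accurate. Take the AR(1) model without intercept, with $\theta=\beta_1=0$ and normal $\epsilon_t$. Let $\tau_t=1$ for $t\le n/2$. Afterwards let $\tau_t=2$ if $\sum_{t\le n/2}X_{t-1}X_t>0$, and $\tau_t=1$ otherwise. As in Step 1 of Theorem \ref{t2}, $\theta^*[\frac12]=\hat\theta_n+o_P(n^{-1/2})$. With $N_1,N_2$ independent standard normal variables, its coverage tends to
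\begin{align*}
&P(N_1>0,\ N_1+4N_2>0)+P(N_1<0,\ N_1+N_2>0)\\
&\qquad=\frac38+\frac{\arctan(1/4)}{2\pi}\approx0.414 .
\end{align*}
For $L\to\infty$, the coverage of $\hat\theta[\frac12]$ tends to $\frac12$ faster than any power of $n$.

\section{Lower bounds in the AR(1) model}

Consider $X_t=\theta X_{t-1}+Z_t$ with $X_0=0$, and let $\A_t=\sigma(X_1,\dots,X_t)$. Let $P_\theta$ be the law with iid standard normal errors. Let $\mathcal Q_n$ consist of all laws with $\theta=0$ and $\frac12\le\tau_t\le2$ that satisfy (A1) with $K=E|N_1|^k+2$. These laws belong to Case 1 above.

For any confidence set, possibly randomized, let $\varphi_n$ be the probability, given the data, that it contains 0. Put
\[
\mathrm{err}_n=\sup_{P\in\mathcal Q_n}|E_P\varphi_n-\alpha| .
\]

\begin{thm}\label{t4}
(a) Let $k>2$. Suppose $\liminf|E_{v/\sqrt n}\varphi_n-E_0\varphi_n|>0$ for some $v$. Then $\liminf\mathrm{err}_n/r_n>0$.

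(b) Let $k\ge3$. Suppose the set is $(-\infty,\tilde\theta_n]$, where $\tilde\theta_n=\hat\theta_n+z_\alpha/\sqrt n+o_P(n^{-1/2})$ under $P_0$. Then $\mathrm{err}_n/r_n\to\infty$.
\end{thm}

The proof hides a drift behind rare outliers, as in Bahadur and Savage (1956). Here the drift is chosen at each time according to the sensitivity of $\varphi_n$ to the next observation.

\hd{Proof} Let $H_t=\sqrt n\,E_0(\varphi_nX_t|\A_{t-1})$, and write $\bar E$ for $n^{-1}\sum_tE_0$. The sum $n^{-1/2}\sum H_tX_t$ is the orthogonal projection of $\varphi_n$ on the sums with predictable coefficients. Hence $\bar EH_t^2\le1$.

For predictable $\mu_t$ with $|\mu_t|\le B/\sqrt n$, let $\Lambda_t=\exp\sum_{s\le t}(\mu_sX_s-\mu_s^2/2)$. This is the likelihood ratio, relative to $P_0$, of the law under which $X_t$ is conditionally $N(\mu_t,1)$. We have $E_0\Lambda_t^2\le\exp(B^2)$ and $E_0\Lambda_t^4\le\exp(6B^2)$. The variable $\exp(\mu_tX_t-\mu_t^2/2)-1-\mu_tX_t$ has conditional mean 0 and conditional variance $O(\mu_t^4)$. So for bounded $B$,
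\begin{equation}\label{lr}
\Lambda_n-1=\sum\Lambda_{t-1}\mu_tX_t+O(B^2/\sqrt n)\qquad\text{in }L^2(P_0).
\end{equation}

\hd{Step 1.} We show that for every fixed $A$,
\begin{equation}\label{key}
2\,\mathrm{err}_n\ge2^{-k}r_n\,\bar E\min(|H_t|,A)^k-O(r_n^2).
\end{equation}
Put
\[
u_t=\frac{\min(|H_t|,A)}{2\sqrt n},\qquad \mu_t=\mathrm{sign}(H_t)\frac{u_t^{k-1}}{1-u_t^k}.
\]
Define a law $P'$ as follows. Given the past, $X_t=-\mathrm{sign}(H_t)/u_t$ with probability $u_t^k$, and otherwise $X_t$ is $N(\mu_t,1)$. The conditional mean is 0 and the conditional variance is $1+o(1)$. The conditional $k$th absolute moment is at most $E|N_1|^k+1+o(1)$. So $P'\in\mathcal Q_n$ for large $n$.

Let $P''$ be the law under which $X_t$ is always conditionally $N(\mu_t,1)$. Here $B=O(r_n)$, so $\Lambda_t-1=O(r_n)$ in $L^2$. By (\ref{lr}),
\[
E_{P''}\varphi_n-E_0\varphi_n=n^{-1/2}\sum E_0\mu_tH_t+O(r_n^2)\ge2E_0\sum u_t^k-O(r_n^2).
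\]
Couple $P'$ and $P''$ until the first outlier. Since $\sum u_t^k=O(r_n)$,
\[
|E_{P'}\varphi_n-E_{P''}\varphi_n|\le E_{P''}\sum u_t^k=E_0\sum u_t^k+O(r_n^2).
\]
Both $P_0$ and $P'$ lie in $\mathcal Q_n$, and (\ref{key}) follows.

\hd{Step 2. Proof of (a).} Now let $\mu_t$ be $vX_{t-1}/\sqrt n$ truncated at $\pm B/\sqrt n$. The Kullback--Leibler divergence of $P_{v/\sqrt n}$ from the resulting law is
\[
\frac1{2n}\sum E_{v/\sqrt n}(|vX_{t-1}|-B)_+^2 .
\]
This is small for large $B$, uniformly in large $n$. By Pinsker's inequality we can fix $B$ so that $|E_0\varphi_n(\Lambda_n-1)|$ stays away from 0. By (\ref{lr}), so does $\bar E\Lambda_{t-1}|H_t|$. By H\"older's inequality, so does $\bar E|H_t|^{4/3}$. But
\[
\bar E|H_t|^{4/3}\le\bar E\min(|H_t|,A)^{4/3}+A^{-2/3}.
\]
Thus, for large $A$, $\bar E\min(|H_t|,A)^k$ stays away from 0, and (\ref{key}) proves (a).

\hd{Step 3. Proof of (b).} Let $W_n(s)=n^{-1/2}\sum_{t\le ns}X_{t-1}X_t$, which converges to a Brownian motion $W$ under $P_0$. By hypothesis, $\varphi_n-\one\{z_\alpha+W_n(1)\ge0\}\to0$ in $L^2(P_0)$. Put
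\[
F(s,x)=\Phi\Big(\frac{z_\alpha+x}{\sqrt{1-s}}\Big),\qquad
H_t^\circ=X_{t-1}F_x\Big(\frac{t-1}n,W_n\Big(\frac{t-1}n\Big)\Big).
\]
Fix $\delta\in(0,1)$. For $s\le1-\delta$ the function $F$ has bounded derivatives, and $F_s+\frac12F_{xx}=0$. The variables $X_{t-1}^2X_t^2-1$ are centred and independent of $\A_{t-2}$. So Taylor's formula gives
\[
F(1-\delta,W_n(1-\delta))=\alpha+n^{-1/2}\sum_{t\le(1-\delta)n}H_t^\circ X_t+o(1)\qquad\text{in }L^2(P_0).
\]
Projection does not increase norms. Therefore
\begin{align*}
&\limsup_n\frac1n\sum_{t\le(1-\delta)n}E_0(H_t-H_t^\circ)^2\\
&\qquad\le E\big[\one\{z_\alpha+W(1)\ge0\}-F(1-\delta,W(1-\delta))\big]^2 .
\end{align*}
As $\delta\downarrow0$ the right side tends to 0 and the left side does not decrease. So the left side is 0 for every $\delta$. With $N_1$ independent of $W$, we obtain
\[
\liminf_n\bar E\min(|H_t|,A)^k\ge\int_0^1E\min\{|N_1|F_x(s,W(s)),A\}^k\,ds .
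\]
For $s\ge\frac12$, the event $|z_\alpha+W(s)|\le\sqrt{1-s}$ shows that $EF_x(s,W(s))^k\ge c(1-s)^{(1-k)/2}$. This is not integrable when $k\ge3$. Letting $A\to\infty$ in (\ref{key}) completes the proof.

\hd{Remark 2.} Consider the AR(1) models of Case 1 with $|\theta|\le\frac12$ and $K$ large. A uniformly $\sqrt n$-consistent limit with $\mathrm{err}_n\to0$ satisfies the hypothesis of (a). So the best uniform coverage error of such limits has exact order $n^{1-k/2}$. Now let $k\ge3$, and require also that the limit agree with $\theta^*[\alpha]$ to first order under (B). Then a uniform error $O(\rho_n)$ can be attained if and only if $\rho_n/n^{1-k/2}\to\infty$. Necessity is (b). Sufficiency follows from Theorems \ref{t1}--\ref{t3} with $L\to\infty$ slowly enough.

\section{ARCH models}

Let $\{X_t\}$ be the stationary solution of
\begin{equation}\label{arch}
X_t=\sigma_t\eta_t,\qquad\sigma_t^2=\beta'v_t,\qquad v_t=(1,X_{t-1}^2,\dots,X_{t-p}^2)',
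\end{equation}
where the $\eta_t$ are iid with mean 0 and variance 1. We observe $X_{1-p},\dots,X_n$, and assume the following.
\begin{description}
\item[C1.] $\beta$ lies in the known set $\Theta=[1/K,K]^{p+1}$, and $\beta_1+\dots+\beta_p\le1-1/K$.
\item[C2.] $E|\eta_t|^{2k}\le K$ and $\varsigma^2=\mathrm{Var}(\eta_t^2)\ge1/K$.
\end{description}
For the Gaussian likelihood estimator, the first order theory of the Weighted Bootstrap is in Varga and Zempl\'eni (2012). Refinements by the block bootstrap, based on Edgeworth expansions, are in Corradi and Iglesias (2008).

Let $\tilde\beta_t$ maximize over $\Theta$ the conditional Gaussian likelihood of $X_1,\dots,X_t$, with $\tilde\beta_0\in\Theta$ arbitrary.

\begin{res}[See Francq and Zako\"\i an 2004]\label{qmle}
Under (C1) and (C2), $\tilde\beta_n\to\beta$ a.s., and $\Gamma=E(v_tv_t'/\sigma_t^4)$ is positive definite. If $\beta$ is interior to $\Theta$, then
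\[
\sqrt n(\tilde\beta_n-\beta)=\Gamma^{-1}n^{-1/2}\sum v_t(\eta_t^2-1)/\sigma_t^2+o_P(1).
\]
\end{res}

We compute the corrected limit for $\theta=\e'\beta$ from
\[
Y_t=X_t^2/\tilde\beta_{t-1}'v_t,\qquad x_t=v_t/\tilde\beta_{t-1}'v_t .
\]
This is a recursive form of the linear equations of Bose and Mukherjee (2003).

\begin{thm}\label{t5}
Let $k>2$, and assume (\ref{tune}) and $L\to\infty$. For large $n$, uniformly in $\alpha$ and over all models (\ref{arch}) satisfying (C1) and (C2),
\[
|P(\theta\le\hat\theta[\alpha])-\alpha|\le CL^Cn^{1-k/2},\qquad C=C(k,K,p).
\]
In each such model with $\beta$ interior to $\Theta$,
\[
\hat\theta[\alpha]=\e'\tilde\beta_n+z_\alpha\varsigma\sqrt{\e'\Gamma^{-1}\e/n}+o_P(n^{-1/2}).
\]
\end{thm}

The innovations may be discrete, and $X_t$ may have an infinite fourth moment.

\hd{Proof} Model (\ref{reg}) holds with $\epsilon_t=(\eta_t^2-1)/\varsigma$ and $\tau_t=\varsigma\beta'x_t$. By (C1), $|x_t|\le K$ and $K^{-2}\le\beta'x_t\le K^2$. So (A1) and (A2) hold with $q=k+1$ and a larger constant.

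The squares $X_t^2$ follow a stable autoregression with regressor $v_t$ and errors $\varsigma\sigma_t^2\epsilon_t$. Its scale $\varsigma\sigma_t^2$ is bounded below and satisfies (A4), with a multiple of the $V_t$ of Case 2. Theorem \ref{t3} gives (A3) for $v_t$. When $|v_t|\le K'$, the vector $x_t$ is $v_t$ times a number that is bounded below. Hence (A3) holds for $x_t$, and Theorem \ref{t1} gives the first assertion.

By Result \ref{qmle}, $x_t-v_t/\sigma_t^2\to0$ a.s., and these vectors are bounded. The ergodic theorem gives (B), with $\Omega=\varsigma^2\Gamma$. The Least Squares estimator from $(Y_t,x_t)$ then has the same expansion as $\tilde\beta_n$ in Result \ref{qmle}. Theorem \ref{t2} completes the proof.

\hd{Remark 3.} The results concern rates. The constants in the construction were chosen to shorten the proofs, and we make no claim about samples of moderate size. Agreement with the classical limits is shown to first order only. Unit roots, and ARCH innovations with an infinite fourth moment, are not covered.

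\section*{References}
\small
\begin{description}
\setlength{\itemsep}{0pt}
\item Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.
\item Bhattacharya, A. (2012). Resampling in time series models. arXiv:1201.1166.
\item Bose, A. (1988). Edgeworth correction by bootstrap in autoregressions. \emph{Ann. Statist.} 16.
\item Bose, A. and Mukherjee, K. (2003). Estimating the ARCH parameters by solving linear equations. \emph{J. Time Ser. Anal.} 24.
\item Chatterjee, S. and Bose, A. (2005). Generalized bootstrap for estimating equations. \emph{Ann. Statist.} 33.
\item Corradi, V. and Iglesias, E.M. (2008). Bootstrap refinements for QML estimators of the GARCH(1,1) parameters. \emph{J. Econometrics} 144.
\item Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{Proc. ICML}.
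\item Francq, C. and Zako\"\i an, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10.
\item Gon\c calves, S. and Kilian, L. (2004). Bootstrapping autoregressions with conditional heteroskedasticity of unknown form. \emph{J. Econometrics} 123.
\item G\"otze, F. and K\"unsch, H.R. (1996). Second-order correctness of the blockwise bootstrap for stationary observations. \emph{Ann. Statist.} 24.
\item Hall, P. and Heyde, C.C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion. \emph{Ann. Statist.} 23.
\item Kuchibhotla, A.K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. B} 86.
\item Mykland, P.A. (1992). Asymptotic expansions and bootstrapping distributions for dependent variables: a martingale approach. \emph{Ann. Statist.} 20.
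\item Shafer, G. and Vovk, V. (2001). \emph{Probability and Finance: It's Only a Game!} Wiley.
\item Varga, L. and Zempl\'eni, A. (2012). Weighted bootstrap in GARCH models. arXiv:1209.1302.
\item Vor\'a\v cek, V. and Orabona, F. (2025). STaR-Bets: sequential target-recalculating bets for tighter confidence intervals. arXiv preprint.
\item Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B} 86.
\item Ying, M., Khamaru, K. and Zhang, C.-H. (2023). Adaptive linear estimating equations. arXiv:2307.07320.
\item Zhu, K. (2019). Statistical inference for autoregressive models under heteroscedasticity of unknown form. \emph{Ann. Statist.} 47.
\end{description}

\end{document}
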